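# Private Personalized Online Federated Learning with Multiple Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In online federated multi-kernel learning, the server broadcasts a model that is continually trained on the clients' data, so each client's data are exposed to all the others. We determine the cost of preventing this when the server is trusted. For $K$ clients with $T$ samples each and a dictionary of $N$ kernels, we give a polynomial-time protocol whose entire broadcast is $(\varepsilon,\delta)$-differentially private with respect to the whole stream of any client. The streams are arbitrary. Against the best shared function, the regret per client is
$$\tilde O\Big(\min\Big\{\sqrt T,\ \frac{T^{3/4}}{\sqrt{K\varepsilon}}\Big\}\Big)\qquad\text{and}\qquad \tilde O\Big(\min\Big\{\sqrt T,\ \sqrt{\frac TK}+\Big(\frac{T}{K\varepsilon}\Big)^{2/3}\Big\}\Big)$$
for Lipschitz and for smooth convex losses, respectively. Every client also has regret $\tilde O(\sqrt T)$ against its own best function. The bounds are polylogarithmic in $N$ and independent of the input dimension. We prove matching lower bounds, up to logarithmic factors, which hold even for one Gaussian kernel and i.i.d. data. We also prove that the Lipschitz rate is unattainable without personalization.

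## 1 Introduction

Online federated multi-kernel learning (MKL) lets clients learn a nonlinear predictor from streaming data without choosing a kernel in advance [16, 18, 24]. In the POF-MKL algorithm of Ghari and Shen [16], the server trains a random feature (RF) model for each kernel, and each client combines these models with weights that it keeps to itself. Privacy is one of the motivations of that design: uploaded gradients are rescaled by a factor that the server does not know. Rescaling preserves the direction of a gradient, however, and the trained parameters are broadcast exactly. A formal guarantee has to overcome three obstacles.

**Large dictionaries:** Training $N$ private models divides the privacy budget among them and makes the regret polynomial in $N$. Training only the useful kernels requires selecting them privately, and their identity changes over time.

**Long heterogeneous streams:** Hiding a client means hiding $T$ gradients at once. For identically distributed clients, concentration reduces their effect from order $T$ to order $\sqrt T$ [17, 23]. Arbitrary streams do not concentrate.

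**Continual release:** A model is needed at every step. The optimal private methods for $\ell_1$-type constraints [3, 6, 30] train one model on a batch or on i.i.d. samples.

This paper proposes a **d**ifferentially **p**rivate **p**ersonalized **o**nline **f**ederated algorithm, DP-POF, that overcomes all three. Each client corrects the broadcast model locally in a way that forces its own gradient sums to be $\tilde O(\sqrt T)$. The server trains only on a pool of random features, which it enlarges by private sampling. We prove that the pool can fill up only when the learner is outperforming the comparator by enough to pay for a restart. Our contributions are the following.

**c1.** DP-POF is private at the level of clients (Theorem 1) and attains the rates in the abstract, with no statistical assumption on the data. It adapts to unknown heterogeneity, and each client keeps the guarantee of learning alone up to a logarithmic factor (Theorem 2).

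**c2.** These rates are minimax optimal, up to logarithmic factors, among all jointly private algorithms (Theorem 3). For Lipschitz losses, dropping personalization costs a factor polynomial in $T$, even against a single shared function (Corollary 4).

**c3.** With one sample per client, the result gives private online $\ell_1$-constrained prediction on $n$ adversarially chosen samples with regret $\tilde O(\sqrt{n/\varepsilon})$ for Lipschitz losses and $\tilde O(\sqrt n+n^{1/3}\varepsilon^{-2/3})$ for smooth losses. To our knowledge, these rates were previously known for this class only for batch or i.i.d. data.

## 2 Problem Statement and Preliminaries

There are $K$ clients with $T$ samples each, and $n=KT$. At step $t\in[n]$, client $k_t$ observes $x_t\in\mathbb R^d$, predicts $\hat y_t\in[-2,2]$, observes $y_t$ and incurs the loss $\mathcal L(\hat y_t,y_t)$. It then sends an update to the server. The schedule $(k_t)$ is arbitrary and public, and $\mathcal T_k=\{t:k_t=k\}$.

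The rounds of [16] correspond to the round-robin schedule, except that here the server may update between two clients. This difference matters. If all $K$ predictions of a round are simultaneous, collaboration cannot improve the worst-case regret [15, 24, 26].

**Comparators.** Let $\mathbb H_i$ be the reproducing kernel Hilbert space of the kernel $\kappa_i$, $i\in[N]$. The MKL norm is
$$\|f\|=\min\Big\{\sum_{i=1}^N\|f^{(i)}\|_{\mathbb H_i}:\ f=\sum_{i=1}^Nf^{(i)}\Big\}.$$
Its unit ball consists of all convex combinations of functions from the $N$ unit balls. For normalized kernels, $|f(x)|\le\|f\|$.

Given a shared function $f_0$ and personal functions $f_1,\dots,f_K$, all of norm at most one, define
$$\mathcal R_k(f_k)=\sum_{t\in\mathcal T_k}\big[\mathcal L(\hat y_t,y_t)-\mathcal L(f_k(x_t),y_t)\big],\qquad \mathcal R_s=\frac1K\sum_{k=1}^K\mathcal R_k(f_k),\qquad \zeta=\frac1K\sum_{k=1}^K\|f_k-f_0\|.$$
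These are the regret of client $k$, the average regret, and the heterogeneity of the comparators.

**Privacy.** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. A random output $O$ is $(\varepsilon,\delta)$-*private for client $k$* if
$$\mathbb P(O\in E)\le e^\varepsilon\,\mathbb P'(O\in E)+\delta$$
for every event $E$, whenever $\mathbb P$ and $\mathbb P'$ arise from datasets that differ only in the $T$ samples of client $k$.

A protocol is *client-private* if its entire broadcast is private for every client, and each prediction is computed from the broadcast and the predicting client's own data. The server is trusted with the uploads.

An online algorithm is *jointly private* [22] if, for every $k$, the predictions made for the other clients are private for client $k$. Client privacy implies joint privacy [19]. Our algorithm satisfies the stronger definition, and our lower bound holds under the weaker one.

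**Random features.** A continuous shift-invariant kernel with $\kappa_i(0)=1$ has the form $\kappa_i(x-x')=\mathbb E_{\rho\sim\pi_i}\cos(\rho^\top(x-x'))$ [28]. We draw $n$ public frequencies independently from each $\pi_i$. The vector $z(x)\in[-1,1]^F$, where $F=2Nn$, lists $\sin(\rho^\top x)$ and $\cos(\rho^\top x)$ for all of them. We write $z_t=z(x_t)$, with coordinates $z_{j,t}$.

**Notation.** A *dyadic interval* is a set $\{i2^l+1,\dots,(i+1)2^l\}$. Projection onto $[-c,c]$ is denoted by $\mathrm{clip}_c$, and $\mathbf e_j$ is a coordinate vector. We put
$$\Lambda=c_0\ln(2Nn/\delta),$$
where $c_0$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ are absolute and do not depend on $c_0$. The notation $\tilde O$ hides powers of $\Lambda$.

## 3 Private Personalized Online Federated Multi-Kernel Learning

This section describes the two sides of DP-POF and then states its guarantees.

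### 3.1 Algorithm

**Clients.** Each client holds one positive weight for every feature, sign and dyadic interval of its own samples. A weight grows exponentially when the client's loss derivatives correlate with that feature on that interval. The prediction is chosen so that the sum of the weights grows at most polynomially, which keeps all these correlations small.

The construction combines defensive forecasting [32], dyadic intervals [13], the addition of a parameter-free learner to another learner [11], and the treatment of constraints in [12]. Here it also serves to bound sensitivity.

---

**Algorithm 1.** Client $k$.

**Initialize:** $W_0=W^\pm_{I,j}=1/(5nF)$ for all $j\in[F]$ and all dyadic $I\subseteq[T]$.

For the client's $\tau$-th sample, arriving at step $t$:

1. Receive $\Theta_t$ and set $h_t=\mathrm{clip}_{n^2}(\Theta_t^\top z_t)$.
2. Compute
$$v_t=\sum_{I\ni\tau}\sum_{j}\frac{W^+_{I,j}-W^-_{I,j}}{2\sqrt{|I|}}\,z_{j,t},\qquad \beta_t=\frac{W_0}{4\sqrt T},\qquad p_t=\frac{h_t-v_t}{1+\beta_t}.$$
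3. Predict $\hat y_t=\mathrm{clip}_2(p_t)$. Take a subgradient $\ell_t\in[-1,1]$ of $\mathcal L(\cdot,y_t)$ at $\hat y_t$, by a fixed rule.
4. Set $g_t=\ell_t$ if $\ell_t(p_t-\hat y_t)\ge0$, and $g_t=0$ otherwise. Send $g_tz_t$ to the server.
5. Multiply $W_0$ by $1+g_t\hat y_t/(4\sqrt T)$. For all $j$ and all $I\ni\tau$, multiply $W^\pm_{I,j}$ by $1\pm g_tz_{j,t}/(2\sqrt{|I|})$.

---

**Server.** The server uses an initial scale $B_0$ and a pool parameter $P$:
$$\begin{aligned}
\text{Lipschitz losses:}\quad&B_0=\Lambda^4\big(n\sqrt T/\varepsilon\big)^{1/2},&&P=\Lambda^4n^2/B_0^2;\\
\text{smooth losses:}\quad&B_0=\Lambda^6\big(nT/\varepsilon^2\big)^{1/3}+\Lambda^2\sqrt n,&&P=\Lambda^6n/B_0.
\end{aligned}\tag{1}$$
The pool capacity is $\bar P=2000P$ and the noise level is $\sigma=B_0/\Lambda^3$. If $B_0>n$, the server always broadcasts $\Theta_t=0$.

Otherwise it works in epochs with scales $B=B_0,2B_0,4B_0,\dots$. In an epoch that starts at step $t_0$, it keeps the following secret quantities for every feature $j$ and every $t\ge t_0-1$:
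$$G_j(t)=\sum_{s=t_0}^tg_sz_{j,s},\qquad Z_j(t)=\sum_{s=t_0-1}^te^{\Lambda|G_j(s)|/B},\qquad w_j(t)=\frac PF\,Z_j(t)^{1/\Lambda}.\tag{2}$$

Features enter the pool at the rate at which $w_j$ increases. As in the exponential mechanism [25], features with large gradient sums are favored. The weight $w_j$ is a smoothed running maximum. It never decreases, so no feature has to be resampled during an epoch. The smoothing makes its *increments* multiplicatively stable under a change of one client.

An entry of the pool is called a *slot*. Slot $r$ consists of a feature index $j_r$ and the step $t_r$ after which it was drawn. Several slots may hold the same feature.

The gradient sums of the slots are released by tree aggregation [10, 14]. Let $\mathcal D$ be the family of dyadic subintervals of $[2^{\lceil\log_2n\rceil}]$. It has $H=\lceil\log_2n\rceil+1$ levels. If $I\in\mathcal D$ is the left half of another member, let $I^+$ be the corresponding right half, and let $\omega_I\le H$ be the number of members that strictly contain $I$. With noisy sums $Y_{r,I}$ as in Algorithm 2, the broadcast model is
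$$\Theta_t=-\lambda\sum_{r\in\text{pool}}\ \sum_{I:\,t\in I^+}\omega_I\,Y_{r,I}\,\mathbf e_{j_r},\qquad \lambda=\frac{\Lambda^3}{PB}.\tag{3}$$
Here $Y_{r,I}=0$ if $\max I\le t_r$.

---

**Algorithm 2.** DP-POF, server side.

**Initialize:** $B=B_0$, $t_0=1$, and an empty pool.

For $t=1,\dots,n$:

1. Broadcast $\Theta_t$ from (3), and receive $g_tz_t$ from client $k_t$.
2. For every slot $r$ and every left half $I$ ending at $t$, broadcast
$$Y_{r,I}=\sum_{s\in I,\ s>t_r}g_sz_{j_r,s}+\xi_{r,I},$$
where the $\xi_{r,I}\sim\mathcal N(0,\sigma^2)$ are independent.
3. Update (2). Independently for each $j$, draw and broadcast a $\mathrm{Poisson}(w_j(t)-w_j(t-1))$ number of new slots with feature $j$.
4. If the pool would then contain at most $\bar P$ slots, add them. Otherwise the epoch *overflows*: empty the pool, double $B$, and set $t_0=t+1$.

---

**Complexity.** A step takes $O(F(d+\log T))$ arithmetic operations at the client and $\tilde O(F+P)$ operations and random draws at the server. The upload has $F$ coordinates, as in POF-MKL when all kernels are updated and each has $n$ frequencies. The broadcast model has at most $\bar P$ nonzero coordinates. No samples are stored.

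### 3.2 Privacy and Regret Analysis

We use the following assumptions.

**(as1)** For every $y$, the loss $\mathcal L(\cdot,y)$ is convex and $1$-Lipschitz on $[-2,2]$.

**(as2)** The kernels are continuous and shift-invariant, with $\kappa_i(0)=1$.

**(as3)** The sequence $(k_t,x_t,y_t)_{t\le n}$ is arbitrary, but it is fixed before the algorithm draws its randomness.

We call the loss *smooth* if its derivative is also $1$-Lipschitz. Examples are the logistic loss and the squared loss $(\hat y-y)^2/6$ with $|y|\le1$. The first theorem, proved in Appendix A, is the privacy guarantee.

**Theorem 1.** *Under (as1) and (as2), with either choice of parameters in (1), DP-POF is $(\varepsilon,\delta)$-client-private.*

To state the regret bounds, which are proved in Appendix B, define
$$\mathsf r_{\rm L}=\min\Big\{\sqrt T,\ \frac{T^{3/4}}{\sqrt{K\varepsilon}}\Big\},\qquad \mathsf r_{\rm S}=\min\Big\{\sqrt T,\ \sqrt{\frac TK}+\Big(\frac T{K\varepsilon}\Big)^{2/3}\Big\}.$$

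**Theorem 2.** *Assume (as1)–(as3), and let $f_0,\dots,f_K$ have norm at most one.*

*(a) Every client satisfies $\mathbb E\,\mathcal R_k(f_k)\le36\Lambda\sqrt T$. This holds whatever the server broadcasts.*

*(b) With the Lipschitz parameters, $\mathbb E\,\mathcal R_s=O(\Lambda\zeta\sqrt T+\Lambda^5\,\mathsf r_{\rm L})$.*

*(c) With a smooth loss and the smooth parameters, $\mathbb E\,\mathcal R_s=O(\Lambda\zeta\sqrt T+\Lambda^7\,\mathsf r_{\rm S})$.*

The comparators may be chosen with knowledge of the whole data sequence, and the algorithm does not need to know $\zeta$. The next theorem, proved in Appendix C, shows that only the logarithmic factors can be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\delta\le1/(100n)$, fix any schedule, and let the dictionary contain the kernel $\exp(-\|x-x'\|^2/2)$. In each case below there is an input dimension such that every $(\varepsilon,\delta)$-jointly private online algorithm satisfies the stated bound for some data sequence and some comparators of norm at most one.*

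*(a) For the absolute loss and $\zeta=0$: $\ \mathbb E\,\mathcal R_s\ge c\,\mathsf r_{\rm L}$.*

*(b) For the squared loss $(\hat y-y)^2/6$ and $\zeta=0$: $\ \mathbb E\,\mathcal R_s\ge c\,\mathsf r_{\rm S}$.*

*(c) For the linear loss $-\hat yy$ and any prescribed $\zeta\in[0,1]$: $\ \mathbb E\,\mathcal R_s\ge c\,\zeta\sqrt T$.*

The dimension-free minimax average regret is therefore $\tilde\Theta(\zeta\sqrt T+\mathsf r_{\rm L})$ over Lipschitz losses and $\tilde\Theta(\zeta\sqrt T+\mathsf r_{\rm S})$ over smooth losses.

For $\zeta=0$, and up to logarithmic factors, private collaboration beats learning alone exactly when $K\varepsilon\gg T^{1/2}$ for Lipschitz losses and $K\varepsilon\gg T^{1/4}$ for smooth losses. For smooth losses and $K\ge T/\varepsilon^4$, the regret is $\tilde O(\sqrt{T/K})$. This is the rate of a non-private learner that holds all the data.

Personalization is needed for Theorem 2(b) even when $\zeta=0$. Call a protocol *non-personalized* if $\hat y_t=\phi_t(x_t)$ for a sequence of functions $(\phi_t)$ that is private for every client.

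**Corollary 4.** *There is an absolute constant $c>0$ such that the following holds whenever $\varepsilon$, $K\delta$ and $1/K$ are at most $c$. For the absolute loss and the Gaussian kernel in a suitable dimension, every non-personalized protocol has an instance with $\zeta=0$ on which*
$$\mathbb E\,\mathcal R_s\ge c\,T\min\{1,(K\varepsilon)^{-1/2}\}.$$

This rate exceeds $\mathsf r_{\rm L}$ by a factor of at least $T^{1/4}$.

**Comparison with online federated MKL [16, 18, 24].** These algorithms have no differential privacy guarantee. The client bound in [16] compares a client with the best of the $N$ jointly trained models, whereas Theorem 2(a) compares it with the best function for its own data. Those works also reduce the size of the upload, which we do not attempt.

**Comparison with private online learning.** Protecting single samples is the case $T=1$, $K=n$. For Euclidean online convex optimization with $F$ parameters, known bounds include $\tilde O(F^{1/4}\sqrt{n/\varepsilon})$ [21] and $\tilde O(\sqrt n+\sqrt F\,n^{1/3}\varepsilon^{-2/3})$ [5]; see also [1]. Applied to MKL, they are polynomial in the number of kernels and features.

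For prediction from $F$ experts, lazy resampling gives $\tilde O(\sqrt n+n^{1/3}\varepsilon^{-2/3})$ with logarithmic dependence on $F$ [4, 5]. Its comparator is the best single expert, which for a nonlinear loss can be much worse than the best combination.

Kernels enter our upper bounds only through Lemma 9. Theorems 1 and 2 therefore hold for any feature map into $[-1,1]^F$ and comparators in the $\ell_1$ unit ball, with $F$ in place of $N$ in $\Lambda$. This gives contribution c3. The resulting rates equal the offline rates for $\ell_1$ constraints [3, 6, 30] and for a single Hilbert ball [2]. Unlike the general online bounds above, ours require a loss of a scalar prediction, and our predictor may leave the comparator class.

**Comparison with user-level privacy and private personalization.** The $\sqrt T$ savings in [17, 23] rely on clients that sample from a common, or nearly common, distribution. Combining a private global model with unprotected local models is the approach of [7, 20]. The closest of these is Bietti et al. [7], who show that additive personalization improves the tradeoff between privacy and accuracy. Both works assume stochastic data and obtain dimension-dependent bounds. In DP-POF the local model bounds the sensitivity deterministically, which is what allows arbitrary streams.

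## 4 Conclusions

We determined, up to logarithmic factors, the minimax regret of personalized online federated MKL under client-level privacy with a trusted server. Adversarial streams and a large dictionary cost only logarithmic factors more than i.i.d. data and one kernel.

The result is theoretical, and we have not optimized its constants or logarithmic powers. The regret analysis does not cover data chosen in response to the broadcast. We also do not treat an untrusted server, for which lower bounds on locally private selection [31] suggest a polynomial dependence on $N$.

## A Proof of Theorem 1

We first bound the gradient sums of a client.

**Lemma 5.** *For all data, all broadcast vectors and every client $k$:*

*(i) $\sum_{t\in\mathcal T_k}g_t(\hat y_t-h_t)\le1/K$.*

*(ii) $\sum_{t\in\mathcal T_k}g_t\hat y_t\le5\Lambda\sqrt T$.*

*(iii) $\|\sum_{t\in S}g_tz_t\|_\infty\le21\Lambda\sqrt{|S|}$ for every set $S$ of consecutive elements of $\mathcal T_k$.*

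*Proof.* Let $\Phi$ be the sum of the client's weights. There are at most $5TF$ weights, so initially $\Phi\le1/K$. Every update factor lies in $[1/2,3/2]$, so the weights stay positive. At step $t$, $\Phi$ changes by
$$g_t(v_t+\beta_t\hat y_t)=g_t(h_t-\hat y_t)-(1+\beta_t)\,g_t(p_t-\hat y_t)\le g_t(h_t-\hat y_t).$$
Summing and using $\Phi\ge0$ gives (i).

The same inequality gives $\Phi\le1+T(n^2+2)$ at all times. Hence no weight exceeds $e^\Lambda$ times its initial value. We now use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. For $W_0$ it gives
$$\frac1{4\sqrt T}\sum_{t\in\mathcal T_k}g_t\hat y_t-\frac14\le\Lambda,$$
which implies (ii).

For $W^\pm_{I,j}$ it bounds the absolute sum of $g_tz_{j,t}$ over the samples indexed by $I$ by $2\sqrt{|I|}(\Lambda+1/4)\le3\Lambda\sqrt{|I|}$. Any interval is a disjoint union of dyadic intervals, with at most two of each length. Since $6/(1-2^{-1/2})\le21$, (iii) follows. ∎

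If $B_0>n$, the broadcast does not depend on the data. Assume from now on that $B_0\le n$. Both choices in (1) then satisfy
$$\Lambda^2\sqrt n\le B_0\le n,\qquad \Lambda^4\le n,\qquad\Lambda^4\le P\le n^2,\qquad \sigma\ge\Lambda^3\sqrt{PT}/\varepsilon.\tag{4}$$

Fix the random features and two datasets that differ in client $k$. The models $\Theta_t$ are functions of the Gaussian and Poisson outputs, so it suffices to consider those outputs. Given their past values, the epochs, the slots and the uploads of all other clients are the same under both datasets. Lemma 5(iii) applies to client $k$ under each dataset.

Put $\alpha=2\Lambda/\varepsilon$. For each output, let $L_i$ be its conditional log-likelihood ratio between the two datasets. Let $\psi_i=\ln\mathbb E[e^{\alpha L_i}\mid\text{past}]$ under the first dataset. We show that $\sum_i\psi_i\le1$ with high probability.

**Gaussian outputs.** If the two means differ by $\Delta_i$, then
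$$\psi_i=\frac{\alpha(\alpha+1)\Delta_i^2}{2\sigma^2}\le\frac{\alpha^2\Delta_i^2}{\sigma^2}.$$
Suppose an epoch contains $T'$ samples of client $k$. The intervals of one level are disjoint, so by Lemma 5(iii) each slot and level contributes at most $42^2\Lambda^2T'$ to $\sum_i\Delta_i^2$. There are at most $\bar P$ slots and $H\le\Lambda$ levels, and the values $T'$ sum to $T$. By (4), the Gaussian outputs contribute
$$O(\alpha^2\Lambda^3PT/\sigma^2)=O(1/\Lambda).$$

**Poisson outputs.** Write $b=e^{\Lambda|G_j(t)|/B}$. The mean of an output is
$$w_j(t)-w_j(t-1)=\frac{Pb}{F\Lambda}\int_0^1\big(Z_j(t-1)+ub\big)^{1/\Lambda-1}\,du.$$
Changing the dataset changes each $G_j(s)$ by at most $42\Lambda\sqrt T$. The logarithm of the mean therefore changes by at most $\gamma_B=84\Lambda^2\sqrt T/B$. By (4), $\alpha\gamma_B\le1$. If the two means are $\nu$ and $\nu e^{-x}$, then
$$\psi_i=\nu\big[e^{\alpha x}-1-\alpha(1-e^{-x})\big]\le2\alpha^2\gamma_B^2\,\nu,\tag{5}$$
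where we used $e^u\le1+u+u^2$ for $|u|\le1$.

It remains to bound the sum of the means in an epoch. Let $C_t$ be the number of slots drawn in the epoch through step $t$, and let $U_t=\sum_jw_j(t)-P$ be the sum of the corresponding means. The process $\exp((1-e^{-1})U_t-C_t)$ is a martingale with initial value one. By Ville's inequality, except with probability $e^{-\bar P/4}$, we have $U_t\le2\bar P$ whenever $C_t\le\bar P$.

This covers every step of the epoch except possibly the last. Since $B\ge\Lambda$, we have $Z_j(t)\le4Z_j(t-1)$, and so $w_j(t)\le2w_j(t-1)$. The sum of the means in the whole epoch is thus at most $5\bar P$.

The scales double from one epoch to the next. By (4) and (5), all Poisson outputs together contribute $O(\alpha^2\gamma_{B_0}^2P)=O(\Lambda^{-6})$.

**Conclusion.** There are at most $n$ epochs, so $\sum_i\psi_i\le1$ except with probability $ne^{-\bar P/4}$. Moreover, $\mathbb E\exp(\sum_i(\alpha L_i-\psi_i))\le1$. Markov's inequality gives
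$$\mathbb P\Big(\sum_iL_i>\varepsilon\Big)\le ne^{-\bar P/4}+e^{1-2\Lambda}\le\delta.$$
Outside this event the likelihood ratio of the broadcast is at most $e^\varepsilon$. This proves Theorem 1. ∎

## B Proof of Theorem 2

We analyze the server first, assuming $B_0\le n$. Condition on the random features, so that all $z_t$ are fixed by (as3). Also fix a reference sequence $g^*\in[-1,1]^n$. The actual derivatives $g_t$ depend on the server's randomness, whereas $g^*$ does not.

Consider one epoch, and condition on everything that precedes it. Let $B$ be its scale, $t_0$ its first step and $t_1$ its random last step. For a slot $r$ admitted to the pool and an interval $J$, define
$$a_r(J)=\sum_{t\in J,\ t_r<t\le t_1}g_tz_{j_r,t},\qquad Q=\sum_r\sum_{J\in\mathcal D}a_r(J)^2.$$
Define $a_r^*$ and $Q^*$ in the same way, with the same slots and with $g^*$ in place of $g$. Finally, put
$$V=\sum_{t=t_0}^{t_1}|g_t-g^*_t|,\qquad V_B=\frac{B\sqrt P}{\Lambda^2},\qquad q=\frac V{V_B}.$$

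The first lemma shows that large gradient sums in the pool produce a gain for the learner.

**Lemma 6.** *With probability at least $1-e^{-\Lambda/2}$,*
$$\sum_{t=t_0}^{t_1}g_th_t\le O\big(B_0(1+q)\big)-\lambda Q/4.$$

*Proof.* The noise in $\Theta_t^\top z_t$ is $-\lambda\nu_t$, where
$$\nu_t=\sum_r\ \sum_{I:\ t\in I^+,\ \max I>t_r}\omega_I\,\xi_{r,I}\,z_{j_r,t}.$$

Number the slots in order of admission, and draw all their noise variables in advance. Condition on the independent randomness used for Poisson sampling. Whether slot $r$ exists, and the values of $j_r$ and $t_r$, are then determined by the noise of slots $1,\dots,r-1$.

For fixed $t$, it follows that $\nu_t$ is a martingale sum over $r$. Its increments are conditionally Gaussian with variance at most $\sigma^2H^3$. Except with probability $2ne^{-\Lambda}$,
$$\max_t|\nu_t|=O(\sigma\Lambda^2\sqrt P).\tag{6}$$
By (4) and (6), $|\Theta_t^\top z_t|\le\lambda(\bar PHn+|\nu_t|)=O(n)\le n^2$. Hence $h_t=\Theta_t^\top z_t$ throughout the epoch.

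Next, replace $t_1$ by any fixed endpoint, and consider
$$X=\sum_{t=t_0}^{t_1}g_t^*\nu_t=\sum_r\sum_{I:\,\max I>t_r}\omega_I\,\xi_{r,I}\,a_r^*(I^+).$$
This is also a conditionally Gaussian martingale sum over $r$, with total conditional variance at most $\sigma^2H^2Q^*$. For each fixed $\vartheta$, except with probability $e^{-\Lambda}$,
$$\vartheta X\le\vartheta^2\sigma^2H^2Q^*/2+\Lambda.$$
Take a union bound over the endpoints and over $\vartheta=\pm\sqrt\Lambda/(\sigma H2^i)$ for integers $0\le i\le\Lambda$. Since $Q^*\le\bar PHn^2$, one of these $i$ satisfies $\sqrt{1+Q^*}\le2^i\le2\sqrt{1+Q^*}$. At the actual endpoint we obtain
$$|X|\le3\sigma H\sqrt{\Lambda(1+Q^*)}.$$
The failure probabilities so far sum to at most $e^{-\Lambda/2}$.

The triangle inequality gives $\sqrt{Q^*}\le\sqrt Q+V\sqrt{\bar PH}$. Together with (6), this yields
$$\Big|\sum_{t=t_0}^{t_1}g_t\nu_t\Big|\le|X|+V\max_t|\nu_t|\le O(\sigma\Lambda^2)\big(1+\sqrt Q+V\sqrt P\big)\le\frac Q4+O\big(\sigma^2\Lambda^4+\sigma\Lambda^2V\sqrt P\big).\tag{7}$$

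Expanding each square recursively into its two halves gives the identity
$$\sum_{J\in\mathcal D}a_r(J)^2=H\sum_ta_r(\{t\})^2+2\sum_{\text{left halves }I}\omega_I\,a_r(I)\,a_r(I^+).$$
Substituting it into (3) and applying (7), we get
$$\sum_{t=t_0}^{t_1}g_th_t\le\lambda\Big(\frac{\bar PHn}2-\frac Q2-\sum_{t=t_0}^{t_1}g_t\nu_t\Big)\le O\Big(\frac{\Lambda^4n}B+\frac{\Lambda^7\sigma^2}{PB}+\Lambda^3\sigma q\Big)-\frac{\lambda Q}4.$$
By (4) and $\sigma=B_0/\Lambda^3$, the three terms in parentheses are at most $B_0$, $B_0$ and $B_0q$. ∎

The next lemma shows that an overflow forces either $Q$ or $V$ to be large.

**Lemma 7.** *With probability at least $1-e^{-\Lambda}$, both of the following hold.*

*(i) $\max_j|G_j(t_1)|\le\Lambda B$.*

*(ii) If the epoch overflows and $q\le1$, then $Q\ge PB^2/\Lambda$.*

*Proof.* Realize the sampling with independent unit-rate Poisson processes $\Pi_j$ on $(0,\infty)$. The slots drawn for feature $j$ after step $t$ are the points of $\Pi_j$ in $(w_j(t-1),w_j(t)]$. This gives the correct law, because $w_j(t)$ is determined before any point above $w_j(t-1)$ is examined.

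Let $M_j(t)=\max_{t_0-1\le s\le t}|G_j(s)|$. Since $(n+1)^{1/\Lambda}\le2$,
$$\frac PF\,e^{M_j(t)/B}\le w_j(t)\le\frac{2P}F\,e^{M_j(t)/B}.\tag{8}$$
For $X\sim\mathrm{Poisson}(\nu)$, Markov's inequality applied to $e^X$ and $e^{-X}$ gives
$$\mathbb P(X\ge2\nu+P)\le e^{-P},\qquad\mathbb P(X\le\nu/2-P)\le e^{-P}.\tag{9}$$

*Part (i).* Except with probability $Fe^{-P}$, every $\Pi_j$ has more than $\bar P$ points in $(P/F,\ P/F+3\bar P]$. There is no overflow before $t_1$, so $w_j(t_1-1)\le4\bar P$. By (8), $M_j(t_1)\le B\ln(8000F)+1\le\Lambda B$.

*Part (ii).* We first construct a small deterministic set that approximates the vector $(M_j(t_1))_j$, using Maurey's sampling argument [27].

If $q\le1$, the restriction of $g-g^*$ to the epoch lies in the convex hull of the $2n+1$ vectors $0,\pm V_B\mathbf e_t$. Average $m=\lceil2\Lambda V_B^2/B^2\rceil=\lceil2P/\Lambda^3\rceil$ independent draws from a distribution on these vectors with that mean. By Hoeffding's inequality, using the average in place of $g-g^*$ changes a given sum $G_j(s)$ by more than $B$ with probability at most $2e^{-\Lambda}$. Since $2Fne^{-\Lambda}<1$, some such average preserves all the sums within $B$.

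Enumerate all averages and all endpoints. This produces a set $\mathcal M\subset\mathbb R^F$, independent of the randomness of the epoch, with
$$|\mathcal M|\le n(2n+1)^m\le e^{P/2}.$$
Whenever $q\le1$, some $\hat M\in\mathcal M$ satisfies $|\hat M_j-M_j(t_1)|\le B$ for all $j$.

For $\hat M\in\mathcal M$, put $\hat w_j=(P/F)e^{\hat M_j/B}$ and $\hat W=\sum_j\hat w_j$. Define
$$X_1=\sum_j\Pi_j\big((0,\,2e\hat w_j]\big),\qquad X_2=\sum_j\Pi_j\big((P/F,\,e^{-3}\hat w_j]\big).$$
These are Poisson variables with means $2e\hat W$ and at least $e^{-3}\hat W-P$. By (9), except with probability $2e^{-P/2}$, every $\hat M\in\mathcal M$ satisfies
$$X_1\le4e\hat W+P,\qquad X_2\ge e^{-3}\hat W/2-3P/2.$$

Suppose now that the epoch overflows and $q\le1$, and take the approximating vector $\hat M$. By (8), $X_1$ counts every slot drawn, so $X_1>2000P$. Hence $\hat W>180P$ and $X_2\ge P$.

Consider a point $u\in\Pi_j$ counted by $X_2$. It satisfies
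$$P/F<u\le(P/F)\,e^{M_j(t_1)/B-2},$$
so it is drawn as a slot $r$ at some step $t_r\le t_1$. Since $w_j(t_r-1)<u$, inequality (8) gives
$$M_j(t_r)\le M_j(t_r-1)+1\le M_j(t_1)-2B+1\le M_j(t_1)-B.$$
Thus $t_r<t_1$, and the slot was admitted to the pool.

At a step $s$ attaining $M_j(t_1)$, we have $s>t_r$ and $|a_r([1,s])|=|G_j(s)-G_j(t_r)|\ge B$. The interval $[1,s]$ is a disjoint union of at most $H$ members of $\mathcal D$. By Cauchy–Schwarz, this slot contributes at least $B^2/H\ge B^2/\Lambda$ to $Q$. There are at least $P$ such slots, which proves (ii).

The total failure probability is $Fe^{-P}+2e^{-P/2}\le e^{-\Lambda}$. ∎

We now sum over the epochs. With the Lipschitz parameters, set $\mu=0$ and $g^*=0$. With the smooth parameters, set $\mu=1$ and allow any fixed $g^*$. The negative quadratic term below plays the role of the offset in [29].

**Lemma 8.** *With probability at least $1-1/n$,*
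$$\sum_{t=1}^ng_th_t+2\Big\|\sum_{t=1}^ng_tz_t\Big\|_\infty-\frac\mu3\sum_{t=1}^n(g_t-g_t^*)^2\le3\Lambda B_0.\tag{10}$$

*Proof.* By a union bound, Lemmas 6 and 7 hold in all epochs with the stated probability. Let $E$ be the left side of (10) with all sums restricted to one epoch. By the triangle inequality, it suffices to bound the sum of $E$ over the epochs.

If $\mu=0$, then $V\le n=B_0\sqrt P/\Lambda^2$, so $q\le1$. If $\mu=1$, Cauchy–Schwarz and (1) give
$$\sum_{t=t_0}^{t_1}(g_t-g^*_t)^2\ge\frac{V^2}n=\frac{q^2\Lambda^2B^2}{B_0}\ge q^2\Lambda^2B.$$
In both cases, Lemmas 6 and 7(i) imply
$$E\le2\Lambda B+O\big(B(1+q)\big)-\lambda Q/4-\mu q^2\Lambda^2B/3.$$

If $q>1$, then $\mu=1$ and the last term dominates, so $E\le-6\Lambda B$. If $q\le1$, then $E\le3\Lambda B-\lambda Q/4$. If in addition the epoch overflows, Lemma 7(ii) gives $\lambda Q/4\ge\Lambda^2B/4$, and again $E\le-6\Lambda B$.

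Thus every epoch has $E\le3\Lambda B$, and every overflowing epoch has $E\le-6\Lambda B$. If there is only one epoch, (10) follows. Otherwise the last epoch has twice the scale of its predecessor, which overflowed. These two epochs have a nonpositive total, and all earlier epochs contribute negatively. ∎

The last lemma passes from features to kernels by the standard RF approximation argument.

**Lemma 9.** *For every fixed $f$ with $\|f\|<\infty$, there is a vector $u\in\mathbb R^F$, depending only on $f$ and the frequencies, such that*
$$\mathbb E\|u\|_1\le\sqrt2\,\|f\|,\qquad\mathrm{Var}\,\|u\|_1\le\frac{2\|f\|^2}n,\qquad\mathbb E\,|u^\top z(x)-f(x)|\le\frac{\|f\|}{\sqrt n}\quad\text{for all }x.$$

*Proof.* Write $f=\sum_if^{(i)}$ with $\sum_i\|f^{(i)}\|_{\mathbb H_i}=\|f\|$. The map $x\mapsto(\sin\rho^\top x,\cos\rho^\top x)$ is a feature map of $\kappa_i$ into $L^2(\pi_i;\mathbb R^2)$. Hence
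$$f^{(i)}(x)=\mathbb E_\rho\big\langle c_i(\rho),(\sin\rho^\top x,\cos\rho^\top x)\big\rangle$$
for some $c_i$ with $\mathbb E\|c_i(\rho)\|_2^2=\|f^{(i)}\|^2_{\mathbb H_i}$.

Give each sampled frequency $\rho$ of kernel $i$ the coefficients $c_i(\rho)/n$. Then $u^\top z(x)$ is unbiased for $f(x)$, with variance at most $\sum_i\|f^{(i)}\|_{\mathbb H_i}^2/n\le\|f\|^2/n$. The two bounds on $\|u\|_1$ follow from independence and $\|c\|_1\le\sqrt2\|c\|_2$ in $\mathbb R^2$. ∎

**Completion of the proof.** In the smooth case, take $g_t^*=\mathcal L'(f_{k_t}(x_t),y_t)$. Writing $f=f_{k_t}(x_t)\in[-1,1]$, we claim that
$$\mathcal L(\hat y_t,y_t)-\mathcal L(f,y_t)\le g_t(\hat y_t-f)-\frac\mu3(g_t-g_t^*)^2.\tag{11}$$
By convexity, and by smoothness when $\mu=1$, the left side is at most $\ell_t(\hat y_t-f)-\frac\mu2(\ell_t-g_t^*)^2$. This proves (11) if $g_t=\ell_t$.

Otherwise $g_t=0$, $|\hat y_t|=2$, and $\ell_t$ and $\hat y_t$ have opposite signs. Then $\ell_t(\hat y_t-f)\le-|\ell_t|\le-\ell_t^2$. The inequality $\ell^2+(\ell-g^*)^2/2\ge(g^*)^2/3$ gives (11).

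For any fixed function $f$, Lemmas 5(iii) and 9 imply
$$\mathbb E\Big|\sum_{t\in\mathcal T_k}g_tf(x_t)\Big|\le\Big(21\sqrt2\,\Lambda\sqrt T+\frac T{\sqrt n}\Big)\|f\|\le31\Lambda\sqrt T\,\|f\|.\tag{12}$$
Part (a) follows from (11), (12) and Lemma 5(ii). None of these uses a property of the broadcast.

For (b) and (c), suppose first that $B_0\le n$. Let $u$ approximate $f_0$ as in Lemma 9. Then
$$-\sum_tg_tf_0(x_t)\le2\Big\|\sum_tg_tz_t\Big\|_\infty+n\,(\|u\|_1-2)_++\sum_t|u^\top z_t-f_0(x_t)|.$$
The last two terms have total expectation at most $3\sqrt n$. Sum (11) over $t$, and apply (12) to each $f_k-f_0$. This gives
$$K\,\mathbb E\mathcal R_s\le\mathbb E\Big[\sum_tg_t\hat y_t+2\Big\|\sum_tg_tz_t\Big\|_\infty-\frac\mu3\sum_t(g_t-g^*_t)^2\Big]+3\sqrt n+31\Lambda K\zeta\sqrt T.$$
The bracket is always at most $4n$. By Lemmas 5(i) and 8, it is at most $3\Lambda B_0+1$ with probability at least $1-1/n$. Therefore
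$$\mathbb E\mathcal R_s=O\big(\Lambda B_0/K+\Lambda\zeta\sqrt T\big).$$
If $B_0>n$, the same bound follows from part (a). Taking the minimum with part (a) and substituting (1) proves (b) and (c). ∎

## C Proofs of Theorem 3 and Corollary 4

We use a fingerprinting argument [8] in its score form [9], applied directly to the predictions.

Let $0<\eta\le1/20$, and draw $\theta\sim\mathcal N(0,\eta^2I_d/d)$. Given $\theta$, the samples are i.i.d. Draw $\bar x_t$ uniformly from $\{\pm1\}^d$, and set $x_t=\bar x_t/\sqrt d$ and $u_t=\theta^\top\bar x_t$. Then draw $b_t\in\{\pm1\}$ with mean $\tanh u_t$. The label $y_t$ will be a fixed multiple of $b_t$. Marginally, $u_t\sim\mathcal N(0,\eta^2)$. Put
$$\Gamma=K\varepsilon\sqrt T,\qquad\chi=\min\Big\{\sqrt{n/d},\ \ \sqrt{T/d}+2\Gamma/d+2\sqrt{\Gamma/d}\Big\}.$$

**Lemma 10.** *Let $\psi_t\in[-1,1]$ be the predictions of a jointly private online algorithm with $\delta\le1/(100n)$, and let $\varrho^2=\frac1n\sum_t\mathbb E\psi_t^2$. Then*
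$$\frac1n\sum_t\mathbb E[\psi_tb_t]\le\eta^2(\varrho\chi+0.07).$$

*Proof.* Let $\hat\theta=\frac1n\sum_t\psi_t\bar x_t$. The score of client $k$'s data with respect to $\theta$ is
$$S_k=\sum_{t\in\mathcal T_k}(b_t-\tanh u_t)\,\bar x_t.$$
Given $\theta$, it has mean zero and covariance at most $TI_d$. The sample space of the data is finite, so $\mathbb E[\hat\theta\mid\theta]$ is smooth with bounded derivatives. Gaussian integration by parts gives
$$\frac1n\sum_t\mathbb E[\psi_tu_t]=\mathbb E[\hat\theta^\top\theta]=\frac{\eta^2}d\sum_k\mathbb E[\hat\theta^\top S_k].\tag{13}$$

Let $\mathcal F_t$ be generated by $\theta$ and the history before step $t$, and put $m_t=\mathbb E[\psi_t\bar x_t\mid\mathcal F_t]$. Bessel's inequality gives $\mathbb E\|m_t\|^2\le\mathbb E\psi_t^2$.

Score terms from steps $s\ge t$ are uncorrelated with $\psi_t\bar x_t$. Against the earlier score terms, $\psi_t\bar x_t$ can be replaced by $m_t$. Cauchy–Schwarz therefore yields
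$$\sum_k\mathbb E[\hat\theta^\top S_k]\le\varrho\sqrt{nd},\qquad\sum_k\mathbb E[\hat\theta_k^\top S_k]\le\varrho\sqrt{Td},\tag{14}$$
where $\hat\theta_k$ is the part of $\hat\theta$ that comes from $\mathcal T_k$.

Let $\hat\theta_{-k}=\hat\theta-\hat\theta_k$. Each term $\psi_t\bar x_t$ is $m_t$ plus a martingale difference with second moment at most $d\,\mathbb E\psi_t^2$. Hence
$$\big(\mathbb E\|\hat\theta_{-k}\|^2\big)^{1/2}\le\varrho\big(1+\sqrt{d/n}\big).$$

Put $X=\hat\theta_{-k}^\top S_k$. Define $X'$ with the same $S_k$, but compute $\hat\theta_{-k}$ after replacing client $k$'s data with a copy that is independent given $\theta$. Then $\mathbb EX'=0$ and $\mathbb E|X'|\le\varrho\sqrt T(1+\sqrt{d/n})$. Both $|X|$ and $|X'|$ are at most $2Td$.

Apply joint privacy conditionally on $\theta$, the data and the copy, and integrate the tail probabilities. This gives
$$\mathbb EX_+\le e^\varepsilon\,\mathbb EX'_++2\delta Td,\qquad\mathbb EX_-\ge e^{-\varepsilon}\,\mathbb EX'_--2\delta Td.$$
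Thus $\mathbb EX\le2\varepsilon\,\mathbb E|X'|+4\delta Td$.

Sum this over $k$, add the second bound in (14), and use $\Gamma/\sqrt n\le\sqrt\Gamma$. Together with the first bound in (14), this shows that (13) is at most $\eta^2(\varrho\chi+4\delta n)$. Finally, $4\delta n\le0.04$ and $\mathbb E|\tanh u_t-u_t|\le\mathbb E|u_t|^3/3\le0.03\eta^2$. ∎

**The comparator.** The function $x\mapsto e^{-\|x\|^2/2}\,v^\top x$ has norm $\|v\|_2$ in the space of the Gaussian kernel. All inputs lie on the unit sphere, so there is a function $\varphi$ with
$$\varphi(x_t)=u_t\,\mathbf 1\{\|\theta\|_2\le6\eta\},\qquad\|\varphi\|\le6\eta\sqrt{ed}\le10\eta\sqrt d.$$
Using $u\tanh u\ge u^2-u^4/3$ and $\mathbb E\|\theta\|_2^4\le3\eta^4$, we obtain
$$\mathbb E\big[2\varphi(x_t)b_t-\varphi(x_t)^2\big]\ge\eta^2-\frac{\mathbb E\|\theta\|_2^4}{36\eta^2}-2\eta^4\ge0.9\eta^2.\tag{15}$$

In each part below we bound the regret averaged over a random instance. Some fixed instance then attains the bound.

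**Proof of Theorem 3(a).** Take $\eta=1/20$ and $d=\lceil200\max\{T,\Gamma\}\rceil$, so that $\chi\le1/4$. Set $y_t=b_t/\sqrt d$, and let all comparators equal $\varphi/\sqrt d$, which has norm at most one.

With $\psi_t=\mathrm{clip}_1(\sqrt d\,\hat y_t)$, the loss of the learner is at least $(1-\psi_tb_t)/\sqrt d$. Since $|v|\le(1+v^2)/2$, the loss of the comparator is at most $(1-\varphi(x_t)b_t+\varphi(x_t)^2/2)/\sqrt d$. By Lemma 10 and (15), the expected regret per sample is at least
$$\frac{\eta^2(0.45-0.25-0.07)}{\sqrt d}\ge\frac{\eta^2}{8\sqrt d}.\tag{16}$$
Multiplying by $T$ gives $\Omega(\mathsf r_{\rm L})$.

**Proof of Theorem 3(b).** Take
$$d=\big\lceil\min\{\sqrt n,\ \max\{\sqrt T,\Gamma^{2/3}\}\}\big\rceil,\qquad\eta=\frac1{20\sqrt d}.$$
Then $\eta\chi\le1/4$. Set $y_t=b_t$, and let all comparators equal $\varphi$, which has norm at most one.

Put $\psi_t=\mathrm{clip}_1(\hat y_t)$, which does not increase the loss. By Lemma 10 and (15), six times the expected regret per sample is at least
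$$\varrho^2-\eta\varrho/2-0.14\eta^2+0.9\eta^2\ge\eta^2/2.$$
Hence $\mathbb E\mathcal R_s=\Omega(T/d)=\Omega(\mathsf r_{\rm S})$.

**Proof of Theorem 3(c).** Let all inputs be $0$, and let the labels be independent uniform signs. Every algorithm has expected loss zero. Take $f_0=0$ and $f_k=\pm\zeta\kappa_1(\cdot)$, with the sign of $\sum_{t\in\mathcal T_k}y_t$. Khintchine's inequality gives $\mathbb E\mathcal R_s\ge\zeta\sqrt{T/2}$. ∎

**Proof of Corollary 4.** Use the distribution of part (a) for $K$ clients with one sample each, so that $d=\lceil200\max\{1,K\varepsilon\}\rceil$. Let the clients arrive one after another, and let each repeat its sample $T$ times.

Clip the functions $\phi_t$ to $[-d^{-1/2},d^{-1/2}]$. This does not increase their losses, which now lie in $[0,2/\sqrt d]$. Let $\bar L$ be their expected loss on a fresh sample, averaged over $t$. Replacing the current client's sample by an independent copy and applying privacy shows that the protocol's expected loss per sample is at least
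$$\bar L-\frac{2(\varepsilon+\delta)}{\sqrt d}.$$

Now construct an algorithm for the instance with one sample per client. It simulates the protocol on the repeated streams and predicts $0$ for the first client. For client $k+1$, it uses a uniformly chosen function among those issued during the run of client $k$.

This algorithm is online and jointly private, and its expected loss per sample is at most $\bar L+2/(K\sqrt d)$. By (16), that loss exceeds the comparator's by at least $\eta^2/(8\sqrt d)$. The expected regret per sample of the non-personalized protocol is therefore at least
$$\frac{\eta^2/8-2(\varepsilon+\delta+1/K)}{\sqrt d}.$$
For small enough $c$ this is $\Omega(1/\sqrt d)$. Multiplying by $T$ proves the corollary. ∎
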